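# Recovering Deleted Edges through Long Loops: Linear-Size Equivalents of Logarithmic Girth for Bounded Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belief propagation treats a variable and its clone across a deleted edge as independent, an assumption usually justified by the length of the loops. We show that long loops alone cannot justify it. Every Bayesian network of size $m$ with bounded degrees and domains is exactly equivalent, given auxiliary evidence, to such a network of size $O(m)$ whose loops all have length $\Omega(\log m)$. More generally, girth $g$ costs a factor $O(1+g/\log m)$ in size, which is optimal in the worst case for $g\le m$. The construction deletes every edge and then recovers all of them at once through a shared system of linear checks. If the original parameters are bounded away from zero, the checks tolerate constant noise at a cost of $\varepsilon m$ in the log probability of evidence. Started uniformly on the new network, belief propagation detects none of the recovered edges. The same holds for its edge recovery generalizations up to treewidth $m$, and all their mutual information scores are zero. We also obtain strictly positive networks of logarithmic girth on which conditioning on a small constant fraction of the variables repairs no fixed point of belief propagation.

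*Key words:* Bayesian networks, belief propagation, edge deletion, edge recovery, girth, Bethe states

## 1 Introduction

Iterative belief propagation (IBP) is exact on polytrees (Pearl, 1988) and is often accurate on networks with loops. Choi and Darwiche (2006, 2008, n.d.) explained it as exact inference in a simplified network. An edge $U\to X$ is deleted, a clone $\hat U$ takes over as parent of $X$, and free parameters compensate for the loss. For one deleted edge, the corrected probability of evidence is exact if $U$ and $\hat U$ are independent. They therefore use the mutual information between the two to decide which edges to recover.

This leaves open when such independence can be expected. The usual answer is that loops should be long, since $U$ and $\hat U$ are then far apart. Distant variables can still be coupled through a global phase, as in a cold ferromagnet. On random graphs, however, splitting the distribution into a few parts removes this coupling (Coja-Oghlan and Perkins, 2019). One may hope that networks with long loops are always special in some such way.

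Any network can be given long loops by stretching each edge into a chain of $g$ copies. This does not refute the hope, because it multiplies the size by $g$. Errors that affected a constant fraction of the variables, or a constant amount of log probability per variable, are diluted as $g$ grows.

We show that the dilution is unnecessary. For networks with bounded degrees and domains, loops of logarithmic length can be had at a *constant* factor in size. Instead of giving each deleted edge its own chain, we recover all edges through one structure of linear size. This structure forces every clone to equal its original, yet has no short loop.

### 1.1 Overview

Section 2 defines the construction, which we call rerouting. Section 3 determines the cost of girth up to a constant factor, shows that the construction tolerates noise, and derives lower bounds on the complexity of inference. Section 4 describes what belief propagation, edge recovery and conditioning achieve on rerouted networks. We review related work in Section 5 and conclude in Section 6.

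Proofs appear in the Appendix. One tool, Proposition 1, rests on published facts about Hilbert modular surfaces, which are stated in Appendix A. No other argument uses algebraic geometry.

## 2 Recovering Many Edges at Once

A network is *$d$-bounded* if each variable has at most $d$ states and at most $d$ neighbors, counting parents and children. Its *size* is the number of variables plus the number of edges. Its *girth* is the length of its shortest undirected cycle. Logarithms are natural unless a base is shown.

Let $N$ have variables $\mathbf X$ and distribution $Pr$. A network $N^*$ with auxiliary evidence $\mathbf s$ is *equivalent* to $N$ if it contains $\mathbf X$ and, for some constant $\kappa>0$,

$$Pr^*(\mathbf x,\mathbf s)=\kappa\,Pr(\mathbf x)\qquad\text{for all }\mathbf x .$$

For all evidence $\mathbf e$ on $\mathbf X$, the two networks then have the same posterior, and $Pr^*(\mathbf e,\mathbf s)=\kappa Pr(\mathbf e)$.

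The structure that will carry the deleted edges is a code on a graph, in the sense of Tanner (1981).

**Definition 1 (Carrier)** *A carrier over a finite field $\mathbb F$ is a simple 50-regular bipartite graph $G=(V,E)$ with a subspace $C_v\subseteq\mathbb F^{E(v)}$ for each vertex, where $E(v)$ is the set of edges at $v$. We require that:*

- *$C_v$ equals its orthogonal complement under the standard bilinear form, so it has dimension 25;*
- *on any 25 coordinates, $C_v$ takes each value exactly once.*

*The code of the carrier is $C=\{a\in\mathbb F^E: a|_{E(v)}\in C_v\text{ for all }v\}$.*

A carrier with $n$ vertices imposes $25n$ equations on $25n$ unknowns. We need a constant fraction of these equations to be redundant.

**Proposition 1** *There are constants $\rho,c_0,K_0>0$ with the following property. For every $n_0\ge1$ and every finite field containing $\mathbb F_{49}$, some carrier with $n_0\le n\le K_0n_0$ vertices has $\dim C\ge\rho n$, girth at least $c_0\log n$, and second largest adjacency eigenvalue at most 14.*

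Suppose that the left vertices of $G$ read a word $a\in\mathbb F^E$ and the right vertices read a word $b\in\mathbb F^E$. Call $v$ *violated* if what it reads is not in $C_v$. The next lemma finds many edges on which $a$ and $b$ are forced to agree.

**Lemma 1** *Consider a carrier over a field with $Q$ elements, with $\dim C\ge\rho n$. It has a matching $R$ of at least $\rho n/100$ edges such that:*

*(a) $C$ takes every value on the coordinates $R$;*

*(b) if $a$ and $b$ agree outside $R$ and $w$ vertices are violated, then $a$ and $b$ differ on at most $t(w)$ edges, where*

$$t(0)=0,\qquad t(w)=w\log_2(12Q^{50}n/w).$$

We identify the states of each network variable with distinct elements of $\mathbb F$.

**Definition 2 (Rerouting)** *Assign the edges of $N$ to distinct edges of $R$, and fix a noise level $0\le\eta<1/2$. The rerouted network $N^*$ is obtained as follows.*

- *For each edge $U\to X$, a clone $\hat U$ with uniform prior replaces $U$ as a parent of $X$. The conditional probability table (CPT) of $X$ is unchanged.*
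- *Each unassigned edge $j\in E$ gets a root $Z_j$, uniform on $\mathbb F$.*
- *Each vertex $v$ gets a binary leaf $S_v$, called a check, with one parent for each $j\in E(v)$. If $j$ is unassigned, this parent is $Z_j$. If $j$ is assigned to $U\to X$, it is $U$ when $v$ is a left vertex and $\hat U$ when $v$ is a right vertex.*
- *$S_v$ is true with probability $1-\eta$ if its parents form a word of $C_v$, and with probability $\eta$ otherwise.*

*The auxiliary evidence $\mathbf s$ sets every check to true.*

When $\eta=0$, part (b) of Lemma 1 forces $\hat U=U$ for every edge. Part (a) ensures that the checks impose nothing else on the original variables. The constant of equivalence is

$$\kappa=Q^{\dim C-|E|}\prod_{U\to X}|U|^{-1},\tag{1}$$

where $|U|$ is the number of states of $U$.

### 2.1 An Example

The *triangle* has binary variables $A,B,Y$. Variable $A$ is uniform, $B$ equals $A$ with probability 0.9, and $Y$ equals $A\oplus B$ with probability 0.9. Thus $Pr(Y{=}0)=0.82$. IBP treats the parents of $Y$ as independent and reports 0.5.

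Now reroute $k$ disjoint triangles. Each $Y_i$ has cloned parents $\hat A_i,\hat B_i$. With the assignment of the next section, every path between them that avoids $Y_i$ has length $\Omega(\log k)$. Given $\mathbf s$, with $\eta=0$, they still agree with probability 0.9. This holds for all $k$ pairs at once, in a network of size $O(k)$.

## 3 Rerouting and the Length of Loops

Our main result is the following.

**Theorem 1** *For every $d$ there are constants $d^*,c,K>0$ such that each $d$-bounded network $N$ of size $m\ge2$ has:*

*(a) a rerouting that is $d^*$-bounded, has size at most $Km$ and girth at least $c\log m$, and is equivalent to $N$ when $\eta=0$;*

*(b) for every $g\ge1$, an equivalent $d^*$-bounded network of girth at least $g$ and size at most $Km(1+g/\log m)$.*

We call the network built in the proof of part (a) the *standard rerouting* of $N$. Its graph does not depend on $\eta$, on the CPTs of $N$, or on the evidence. No construction is asymptotically smaller.

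**Theorem 2** *There are 8-bounded networks of arbitrarily large size $m$ with the following property. For every $d^*$ and every $g\le m$, each equivalent $d^*$-bounded network of girth at least $g$ has size at least $c'm(1+g/\log m)$, where $c'>0$ depends only on $d^*$.*

### 3.1 Removing the Determinism

Results about belief propagation often assume strictly positive parameters. One may suspect that rerouting fails in that setting, since the equality of $U$ and $\hat U$ follows from many checks together and some of them will be violated. Part (b) of Lemma 1 limits the damage.

**Theorem 3** *For every $d$ and $\alpha,\varepsilon>0$ there is an $\eta>0$ with the following property. Let $N$ be $d$-bounded, of size $m\ge2$, with all CPT entries at least $\alpha$. Then its standard rerouting with noise $\eta$ satisfies*

$$\big|\log Pr^*(\mathbf e,\mathbf s)-\log\kappa-\log Pr(\mathbf e)\big|\le\varepsilon m$$

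*for all evidence $\mathbf e$ on the original variables, where $\kappa$ is given by Equation 1.*

All CPT entries of this network are bounded below by a constant independent of $m$.

### 3.2 The Complexity of Inference

A bounded network of size $M$ and girth $g$ has treewidth $O(1+M\log M/g)$; see Lemma 2 in Appendix C. Exact inference therefore takes time $2^{o(M)}$ once $g/\log M\to\infty$. At girth $c\log M$, stretching edges gives only the conditional lower bound $2^{\Omega(M/\log M)}$. Rerouting closes this gap.

We use the exponential time hypothesis (ETH), that 3-SAT needs exponential time (Impagliazzo et al., 2001). Its gap version, Gap-ETH, says the same about distinguishing satisfiable formulas with linearly many clauses from those in which a constant fraction of clauses must fail (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Corollary 1** *There are constants $d^*,c$ for which the following hold on $d^*$-bounded networks of size $M$ and girth at least $c\log M$.*

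- *Under ETH, for some $\delta>0$, no algorithm decides whether $Pr(\mathbf e)>0$ in time $O(2^{\delta M})$.*
- *Under Gap-ETH, for some $\delta>0$, no algorithm estimates $\log Pr(\mathbf e)$ within $\delta M$ in time $O(2^{\delta M})$, even if all CPT entries are at least $\delta$.*

## 4 Rerouting and Belief Propagation

We recall the ED-BP algorithm of Choi and Darwiche. Deleting an edge gives the child a clone of the parent, with a prior $PM$, and puts soft evidence $SE$ on the parent. Let $N'$ be the resulting network and $\mathbf e'$ its evidence. Starting from uniform parameters, ED-BP updates all deleted edges in parallel by

$$PM(u)\;\propto\;\frac{\partial Pr'(\mathbf e')}{\partial SE(u)},\qquad SE(u)\;\propto\;\frac{\partial Pr'(\mathbf e')}{\partial PM(u)}.\tag{2}$$

Deleting every edge gives IBP. The *score* of a deleted edge is the mutual information between its parent and its clone in $N'$, given $\mathbf e'$. Edges with high scores are recovered first.

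We now apply this algorithm to $N^*$. Let $\theta_{x|\mathbf u}$ denote the CPT entries of $N$, and let $\lambda_x$ indicate whether $x$ is consistent with $\mathbf e$.

**Theorem 4** *Let $N^*$ be the standard rerouting, at any noise level, of a $d$-bounded network of size $m\ge2$, and let $Pr(\mathbf e)>0$. Delete any set of edges of $N^*$ such that the underlying undirected graph of the result $N'$ has treewidth at most $m$. Run ED-BP with evidence $\mathbf e,\mathbf s$ from uniform parameters. Then:*

- *a fixed point is reached within two iterations;*
- *at every iteration, every deleted edge has score zero;*
- *at every iteration, $Pr'(x\mid\mathbf e')\propto\lambda_x\sum_{\mathbf u}\theta_{x|\mathbf u}$ for each original variable $X$.*

These are the marginals obtained by deleting every edge of $N$ with no compensation at all. We can also choose them freely.

**Corollary 2** *Let $N$ be $d$-bounded, of size $m\ge2$, and choose a strictly positive distribution $\beta_X$ for each variable. There is an equivalent bounded network of size $O(m)$ and girth $\Omega(\log m)$ on which ED-BP, run as in Theorem 4, converges with all scores zero and returns $\beta_X$ for every unobserved original variable. All constants depend only on $d$.*

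Long loops, rapid convergence, zero scores and stability under edge recovery can thus hold together while the reported marginals are unrelated to the true ones.

### 4.1 Conditioning and Other Fixed Points

Two remedies remain. One can search for a different fixed point, or condition on some variables before running IBP. Neither helps on the example of Section 2.1, even with noisy checks.

**Theorem 5** *There are constants $\eta,\delta,\delta'>0$ such that, for every $k$, the standard rerouting of $k$ triangles with noise $\eta$ has the following properties.*

*(a) For every event $\mathcal A$ with $Pr^*(\mathcal A\mid\mathbf s)\ge\exp(-\delta k)$, at least $9k/10$ indices $i$ satisfy $MI(\hat A_i;\hat B_i\mid\mathbf s,\mathcal A)\ge1/4$.*

*(b) Given $\mathbf s$ and any further evidence on at most $\delta'k$ variables, every IBP fixed point errs by at least $0.15$ in total variation on at least $k/2$ node marginals.*

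A *Bethe state* is, in part, an event on which the variables of a typical factor are nearly independent once that factor is removed (Coja-Oghlan and Perkins, 2019). Removing an unobserved leaf $Y_i$ does not change the distribution of the other variables. Part (a) therefore shows that every Bethe state on those variables has exponentially small probability. Exponentially many would be needed to cover half of the posterior.

## 5 Related Work

*Belief propagation on long loops.* Girth does control the error in particular families. Examples are ferromagnetic Ising models (Dembo and Montanari, 2010), walk-summable Gaussian models (Johnson et al., 2009) and permanents (Dong and Jain, 2026). For a broad class of random factor graphs with positive weights, Coja-Oghlan and Perkins (2019) cover almost all of the distribution by an arbitrarily slowly growing number of Bethe states. Theorem 5 shows that logarithmic girth cannot replace randomness in that result.

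*Reductions to large girth.* Constraint satisfaction problems reduce to instances of large girth (Feder and Vardi, 1998; Kun, 2013). These reductions keep the constraint language fixed, which ours does not. They preserve satisfiability rather than a distribution, and their overhead grows with the girth. Our placement of edges is a greedy switching argument in the manner of Erdős and Sachs (1963). The random halving in Lemma 1 is the double sampling idea of Vapnik and Chervonenkis (1971).

*Local reasoning about linear equations.* It is well known that expanding linear systems defeat local reasoning (Ben-Sasson and Wigderson, 2001), and the proof of Theorem 4 uses that mechanism. Here it coexists with exact equivalence to an arbitrary bounded network, at linear size and logarithmic girth.

*Codes on graphs.* Carriers are expander codes (Tanner, 1981; Sipser and Spielman, 1996) whose dimension exceeds what counting equations guarantees. Kopparty and Tamo (2026) obtain such codes with Reed–Solomon constraints on graphs of growing degree. Evaluating modular forms at supersingular points goes back to Tsfasman et al. (1982). Closest to Appendix A is Maeda (2026), who evaluates Siegel modular forms at superspecial points and uses the Hasse invariant and the supersingular locus to analyze the resulting codes. The girth calculation follows Lubotzky et al. (1988), and the intersection matrix appears in Tian and Xiao (2019). We use carriers as a tool; our subject is what they imply for arbitrary networks.

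## 6 Conclusion

For bounded networks, girth up to $c\log m$ costs only a constant factor in size, and beyond that the cost grows as $g/\log m$. A guarantee for belief propagation on long loops must therefore use more than girth, boundedness and positivity. Vanishing mutual information scores do not supply what is missing.

The construction has limits. Its constants are large, it needs auxiliary evidence, and its checks have 50 parents, most with at least 49 states. We do not know whether the same results hold within binary pairwise models or noisy-or networks.

# APPENDIX

## A Construction of Carriers

Let $F=\mathbb Q(\sqrt5)$, with ring of integers $\mathcal O$. The prime 7 is inert in $F$, with residue field $\mathbb F_{49}$. Let $\ell\ge9$ be a power of 3, and let $\Gamma(\ell)\subset SL_2(\mathcal O)$ be the principal congruence subgroup.

Let $\mathcal M_\ell$ be the Hilbert modular surface over $\overline{\mathbb F}_7$ that classifies principally polarized abelian surfaces with real multiplication by $\mathcal O$ and full symplectic level-$\ell$ structure. Let $\omega$ be the determinant of its Hodge bundle. We use the following published facts.

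**(F1)** $\mathcal M_\ell$ is a smooth irreducible quasi-projective surface with canonical bundle $\omega^2$. The map $\mathcal M_\ell\to\mathcal M_9$ is finite étale of degree $[\Gamma(9):\Gamma(\ell)]=(\ell/9)^6$. By reduction from characteristic zero, $\dim H^0(\mathcal M_\ell,\omega^4)$ is at least the dimension of the space $S_4(\Gamma(\ell))$ of complex cusp forms of parallel weight 4 (Rapoport, 1978; Goren, 2002).

**(F2)** The Hasse invariant is a section $h$ of $\omega^6$. Its zero divisor $D$ is reduced, nonempty, and equal to the supersingular locus. The components of $D$ are projective lines, and its singular points are transversal crossings of two components. In a suitable coordinate on each component, these points are exactly $\mathbb P^1(\mathbb F_{49})$ (Stamm, 1997; Bachmat and Goren, 1999; Goren, 2001).

**(F3)** Let $G$ have a vertex for each component of $D$ and an edge for each crossing. Let $\mathcal B$ be the totally definite quaternion algebra over $F$ that splits at all finite places. Let $T$ be the 50-regular Bruhat–Tits tree of $SL_2$ over the completion of $F$ at 7. Each connected component of $G$ is $\Lambda\backslash T$, where $\Lambda$ consists of the norm-one elements congruent to 1 modulo $\ell$ in a maximal $\mathcal O[1/7]$-order of $\mathcal B$ (Rapoport and Zink, 1996, Ch. 6; Stamm, 1997; Kudla and Rapoport, 1999).

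**(F4)** $\dim S_4(\Gamma(\ell))\ge c_1\ell^6$ for an absolute constant $c_1>0$. Indeed, in the dimension formulas for a torsion-free group, the cusp terms do not depend on the weight. Hence $\dim S_4-\dim S_2-1$ is a fixed positive multiple of the covolume (Shimizu, 1963; Freitag, 1990, Ch. II).

**Proof of Proposition 1** We use the graph $G$ of (F3). Let $n$ be its number of vertices.

*Girth.* Suppose that $\gamma=1+\ell\xi\in\Lambda$, with $\xi\ne0$, moves some vertex of $T$ a distance $2r$. The distance is even because $\gamma$ has norm one. The element $7^r\gamma$ maps a lattice representing that vertex into itself, so $7^r\operatorname{tr}\gamma$ is integral at 7. Consider

$$\nu=7^r\operatorname{Nm}\xi=7^r(2-\operatorname{tr}\gamma)/\ell^2 .$$

The first expression is integral away from 7 and the second is integral at 7, so $\nu\in\mathcal O$. Since $\mathcal B$ is a division algebra, $\nu\ne0$.

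At both real places $|\operatorname{tr}\gamma|\le2$, so both conjugates of $\nu$ have absolute value at most $4\cdot7^r/\ell^2$. Their product is a nonzero integer, and therefore $7^r\ge\ell^2/4$. Thus $\Lambda$ acts freely, and $G$ is 50-regular and bipartite with girth at least $2\log_7(\ell^2/4)>3$. In particular, $G$ is simple.

*Degrees.* Let $P_v$ be the component at vertex $v$. By adjunction, the dualizing sheaf of $D$ is $\omega^2\otimes\omega^6=\omega^8$, restricted to $D$. On a line with 50 nodes, the dualizing sheaf has degree $-2+50=48$. Hence $\omega$ has degree 6 on $P_v$. It follows that $D\cdot P_v=36$ and $P_v^2=36-50=-14$.

*Eigenvalues.* The intersection matrix of the components is thus the adjacency matrix of $G$ minus $14I$. The Hodge index theorem, on a smooth projective compactification of $\mathcal M_\ell$, allows this matrix at most one positive eigenvalue. So the second adjacency eigenvalue is at most 14.

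*The local spaces.* Put $\mathcal L=\omega^4|_D$, so that $\mathcal L^2$ is the dualizing sheaf. On $P_v$, the sections of $\mathcal L^2$ are the differentials

$$p(z)\,dz/(z-z^{49}),\qquad\deg p\le48 .$$

The residue at $z\in\mathbb F_{49}$ is $p(z)$, and the residue at infinity is the coefficient of $z^{48}$.

Identify the sections of $\mathcal L$ on $P_v$ with polynomials $f$ of degree at most 24. The ground field is algebraically closed, so we may scale this identification to make the square of $f$ correspond to $p=f^2$. Write $f(\infty)$ for the coefficient of $z^{24}$.

Let edge $j$ join the point $z$ of a left component $P_u$ to the point $z'$ of a right component $P_v$. Evaluation at $z$ and evaluation at $z'$ are nonzero linear forms on the fiber of $\mathcal L$ at this node. Their squares are the two residues, which are opposite. The gluing condition is therefore

$$f_u(z)=\epsilon_jf_v(z'),\qquad\epsilon_j^2=-1 .$$

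In particular, $\epsilon_j\in\mathbb F_{49}$.

For a left vertex, let $C_v$ consist of the value vectors of polynomials of degree at most 24 over $\mathbb F_{49}$. For a right vertex, multiply coordinate $j$ of these vectors by $\epsilon_j$. By interpolation, any 25 coordinates take each value once. By the residue theorem, any two such polynomials satisfy $\sum_{z\in\mathbb P^1(\mathbb F_{49})}f_1(z)f_2(z)=0$. All $\epsilon_j^2$ are equal, so every $C_v$ is self-orthogonal. Having dimension 25, it is self-dual.

We have obtained a carrier whose code satisfies $C\otimes\overline{\mathbb F}_7\cong H^0(D,\mathcal L)$.

*Dimension.* Restriction from $H^0(\mathcal M_\ell,\omega^4)$ to $D$ is injective. To see this, note that a section in the kernel is $h$ times a section of $\omega^{-2}$. A section of a negative power of $\omega$ vanishes on every $P_v$, so it is again divisible by $h$. The original section thus vanishes to infinite order along $D$, and is zero because the surface is irreducible.

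By (F1) and (F4), $\dim C\ge c_1\ell^6$. The supersingular locus at level $\ell$ is the preimage of that at level 9, so $n=O(\ell^6)$. Also $25n\ge\dim C$. Hence $n=\Theta(\ell^6)$, which gives the claimed dimension and girth.

Successive values of $\ell^6$ differ by a constant factor, so every $n_0$ is covered. Extending scalars preserves all the stated properties. □

## B Proofs for Section 2

**Proof of Lemma 1** Choose $\dim C$ coordinates on which $C$ takes every value. The edges of $G$ split into 50 matchings, so these coordinates contain a matching $R_0$ with $|R_0|\ge\rho n/50$. Every subset of $R_0$ satisfies (a). Moreover, no nonzero word of $C^\perp$ is supported on $R_0$. So for each $y\in\mathbb F^E$ there is at most one word $z(y)$, supported on $R_0$, with $z(y)-y\in C^\perp$.

Suppose that $a$ and $b$ agree outside $R_0$, and let $W$ be the set of violated vertices. Obtain $a'$ from $a$ by zeroing the edges at violated left vertices. Obtain $b'$ from $b$ in the same way on the right. Each $C_v$ is self-dual, and the sets $E(v)$ on either side partition $E$. Hence $a'$ and $b'$ lie in $C^\perp$.

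It follows that $a-b=z(y)$ for $y=(a-a')-(b-b')$, a word supported on the edges that touch $W$. If $W$ is empty, then $a=b$.

For $w\ge1$, the number of words $y$ supported on the edges touching some $w$ vertices is at most

$$\binom nwQ^{50w}\le(3nQ^{50}/w)^w=4^{-w}2^{t(w)} .$$

Form $R$ by keeping each edge of $R_0$ independently with probability $1/2$. A fixed word $z(y)$ with more than $t(w)$ nonzero entries is supported on $R$ with probability at most $2^{-t(w)}$. So (b) fails with probability at most $\sum_{w\ge1}4^{-w}=1/3$. Since $|R|\ge|R_0|/2$ with probability at least $1/2$, a suitable $R$ exists. □

## C Proofs for Section 3

Throughout, $m'<m$ is the number of edges of $N$.

**Proof of Theorem 1** Let $Q$ be the least positive power of 49 that is at least $d$, and let $d^*=\max(Q,50)$. By Proposition 1, there is a carrier over $\mathbb F_Q$ with $n=O(m)$ and

$$n\ge\max\{300m/\rho,\ 1000(m+2)\}.\tag{C.1}$$

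Lemma 1 gives $|R|\ge3m$. Any rerouting through this carrier is $d^*$-bounded and has size $O(m)$.

*Equivalence.* An instantiation of $N^*$ determines the words $a,b$ read by the left and right checks. They agree on all unassigned edges. If $\eta=0$, the evidence $\mathbf s$ excludes violated vertices, so $a=b\in C$ by Lemma 1(b). Thus each clone equals its original.

By Lemma 1(a), every $\mathbf x$ extends to exactly $Q^{\dim C-m'}$ such instantiations. Each has probability $Pr(\mathbf x)\,Q^{-(|E|-m')}\prod_{U\to X}|U|^{-1}$. Summing gives Equation 1.

*Girth.* Let $g_0=\lfloor\min(\log_{d^*}m,\ c_0\log n)\rfloor$. Begin with no edge assigned. The undirected graph then consists of disjoint stars, each joining a variable to its cloned parents, and a copy of $G$ with each edge $j$ subdivided by $Z_j$. Its girth is at least $g_0$.

We assign the edges $U\to X$ one at a time. At most $2(d^*)^{g_0}\le2m$ nodes lie at distance less than $g_0$ from $U$ or $\hat U$. More than $2m$ edges of the matching $R$ are unassigned. So some unassigned $j\in R$ has both of its checks $S_v,S_{v'}$ at distance at least $g_0$ from both $U$ and $\hat U$. Assigning $j$ removes $Z_j$ and adds the edges $U\to S_v$ and $\hat U\to S_{v'}$.

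A cycle using exactly one new edge contains an old path of length at least $g_0$. A cycle using both contains an old path, avoiding $Z_j$, from $S_v$ to one of $U,\hat U,S_{v'}$. In the first two cases this path has length at least $g_0$. In the third it forms an old cycle with $Z_j$, so it has length at least $g_0-2$.

The girth therefore stays at least $g_0$. It is also at least 3, which proves (a).

For (b), stretch each edge of the noiseless standard rerouting into a chain of $\lceil g/(c\log m)\rceil$ edges through deterministic copies, and enlarge $K$. □

**Lemma 2** *The moral graph of a $d^*$-bounded network of size $M$ and girth at least $g$ has treewidth $O(1+M\log M/g)$, with a constant depending only on $d^*$.*

**Proof** Consider a connected component of the underlying graph, with $p$ nodes and $p+r$ edges. If $r\ge4$, it has a cycle of length $O((p+r)\log r/r)$ (Bollobás and Szemerédi, 2002). Hence $r=O(1+M\log M/g)$.

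Removing $r+1$ edges leaves a tree, so the component has treewidth at most $r+2$. Adding to each bag the parents of its members gives a tree decomposition of the moral graph. □

**Proof of Theorem 2** Take a 3-regular expander on $k$ vertices. Let $N$ have a uniform binary root for each edge. For each vertex $v$, let a child $X_v$ record the three incident bits. Then $N$ is 8-bounded and $m=\Theta(k)$. If $J$ contains between $k/3$ and $2k/3$ vertices, then $\mathbf X_J$ and $\mathbf X_{J^c}$ share $\Omega(k)$ independent bits. Their mutual information is therefore $\Omega(k)$.

Let an equivalent $d^*$-bounded network have size $M$, girth at least $g$, and moral treewidth $\tau$. Some set $\mathbf B$ of at most $\tau+1$ variables separates its moral graph into two sides, each containing at most $2k/3$ of the $X_v$.

If $\tau+1\le k/3$, one side contains a set $\mathbf X_J$ of at least $k/3$ of them. Given $\mathbf B$ and the auxiliary evidence, $\mathbf X_J$ is independent of $\mathbf X_{J^c}$. So their mutual information is at most $(\tau+1)\log d^*$. In either case, $\tau+1=\Omega(m)$.

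For large $m$, Lemma 2 now gives $M\log M=\Omega(mg)$. If $M\le m^2$, this yields $M=\Omega(mg/\log m)$. If $M>m^2$, the same bound holds because $g\le m$. Finally, $M=\Omega(m)$, since the network contains the original variables. Small values of $m$ are absorbed in $c'$. □

**Proof of Theorem 3** Instantiations with no violated vertex give

$$Pr^*(\mathbf x,\mathbf s)\ge(1-\eta)^n\kappa Pr(\mathbf x).\tag{C.2}$$

Let $\mu$ be the number of clones that differ from their originals. We prove an upper bound with an extra factor, which will be needed for Theorem 5:

$$\sum_{\hat{\mathbf u},\mathbf z}\exp(\mu)\,Pr^*(\mathbf x,\hat{\mathbf u},\mathbf z,\mathbf s)\le\exp(\varepsilon m)\,\kappa Pr(\mathbf x).\tag{C.3}$$

Fix $\mathbf x$, and for the purpose of counting let the clones range over all of $\mathbb F$. By Lemma 1, the equations of all the vertices define an affine space of dimension $\dim C-m'$. Dropping the $25w$ equations of $w$ vertices raises this dimension by at most $25w$. So at most $Q^{\dim C-m'+25w}$ instantiations have a given violated set of size $w$.

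Each of them has $\mu\le t(w)$. A mismatched clone affects one CPT, so the product of the original CPT entries is at most $\alpha^{-\mu}Pr(\mathbf x)$. The checks contribute at most $\eta^w$. With $L=3/\alpha$, the left side of (C.3) is thus at most

$$\kappa Pr(\mathbf x)\sum_{w=0}^n\binom nw(\eta Q^{25})^wL^{t(w)} .$$

For $0<\zeta<1$, the inequality $\log_2y\le y$ gives $t(w)\le\zeta n+K_\zeta w$, where $K_\zeta=\log_2(12Q^{50}/\zeta)$. The sum is therefore at most

$$L^{\zeta n}\big(1+\eta Q^{25}L^{K_\zeta}\big)^n .$$

Since $n=O(m)$, we can choose first $\zeta$ and then $\eta$ to make this at most $\exp(\varepsilon m)$, with $(1-\eta)^n\ge\exp(-\varepsilon m)$ as well. Summing (C.2) and (C.3) over the $\mathbf x$ consistent with $\mathbf e$ proves the theorem. □

**Proof of Corollary 1** We first build a suitable rerouting in time $2^{o(m)}$. Apply Proposition 1 with $n_0=\lceil\sqrt m\rceil$. Exhaustive search finds such a carrier, with a matching as in Lemma 1, in time $2^{O(\sqrt m\log m)}$. Take enough disjoint copies to satisfy (C.1).

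The union has girth $\Omega(\log m)$. It satisfies Lemma 1, because $t$ is concave and homogeneous in $(w,n)$ and hence superadditive. The proofs of Theorems 1 and 3 did not use the eigenvalue bound, so they apply to this union. The assignment of edges and the constant $\kappa$ are computable in polynomial time.

Under either hypothesis, we may restrict attention to formulas in which each variable occurs a bounded number of times (Impagliazzo et al., 2001; Papadimitriou and Yannakakis, 1991). Represent a formula by uniform roots and one observed leaf per clause. This is a bounded network of linear size. With deterministic leaves, $Pr(\mathbf e)>0$ exactly when the formula is satisfiable. Rerouting gives the first claim.

For the second, let a leaf be true with probability $1-\alpha$ if its clause holds, and $\alpha$ otherwise. With $p$ variables and $q$ clauses, a satisfiable formula has $Pr(\mathbf e)\ge2^{-p}(1-\alpha)^q$. If a fraction $\varepsilon_0$ of the clauses must fail, then $Pr(\mathbf e)\le\alpha^{\varepsilon_0q}$. For a small constant $\alpha$, the logarithms of these bounds differ by at least $m$. Theorem 3 with $\varepsilon=1/4$ preserves half of this gap. □

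## D Proofs for Section 4

**Lemma 3** *Let $G$ be as in Proposition 1. Every nonempty subgraph of $G$ of treewidth $\tau$, with $\tau+1<n/1000$, has a vertex of degree at most 20.*

**Proof** Suppose that a subgraph $H$ of this treewidth has minimum degree at least 21. By the eigenvalue bound, twice the number of edges inside a vertex set $J$ is at most $14|J|+50|J|^2/n$. So if $J\subseteq V(H)$ and $|J|\le n/10$, at least $2|J|$ edges of $H$ leave $J$. In particular, $|V(H)|>n/10$.

Root a tree decomposition of $H$ of width $\tau$. Choose a deepest bag $B$ whose subtree covers more than $n/20$ vertices. For each child, consider the vertices outside $B$ covered by its subtree. These sets are disjoint, each has size at most $n/20$, and all edges leaving them end in $B$. Their total size exceeds $n/40$.

Some union $J$ of these sets therefore has $n/40<|J|\le n/10$. Then $50(\tau+1)\ge2|J|>n/20$, a contradiction. □

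**Proof of Theorem 4** Call the variables $Z_j$ and their clones in $N'$ *internal*. Since $R$ is a matching, each check has at most one parent that is not internal. We maintain the following invariant, which holds initially:

- $SE$ is uniform on every deleted edge into a check;
- $PM$ is uniform on every deleted edge out of a $Z_j$, and on every deleted edge $\hat U\to X$.

*Summing out the carrier.* Under the invariant, internal variables have uniform weights. Hold at most two of them fixed, and sum the product of the check factors over the rest. We claim that the result is a positive constant, independent of the fixed values and of all non-internal variables.

Let $H$ be the graph on $V$ consisting of the unassigned edges $j$ for which both edges out of $Z_j$ remain in $N'$. It is a minor of the underlying graph of $N'$, so its treewidth is at most $m$. By (C.1) and Lemma 3, we can order $V$ so that each vertex has at most 20 later neighbors in $H$.

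Eliminate the checks in this order. When we reach $S_v$, at most 20 of its internal parents occur in later checks, at most two are held fixed, and at most one parent is not internal. Sum over all its other parents. At most 23 coordinates remain, so by Definition 1 the number of completions in $C_v$ does not depend on their values. The factor is thus replaced by a positive constant, which proves the claim.

*Marginals and scores.* Up to a constant, what remains is a product of the following factors, over disjoint sets of variables:

- a factor $\lambda_x\theta_{x|\mathbf u}$ for each original variable and its parents in $N'$;
- a factor $SE$ on $\hat U$, for each deleted edge $\hat U\to X$;
- a factor $PM$ on the new clone, for each deleted edge from a non-internal variable into a check.

Each factor has a positive sum, the first kind because $Pr(\mathbf e)>0$. This gives the stated marginals. For a deleted edge out of $Z_j$, the claim shows that the parent and clone are jointly uniform. For any other deleted edge, they lie in different factors. All scores are therefore zero.

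*Updates.* In Equation 2, the new $SE(u)$ is proportional to the total weight with the clone fixed at $u$ and its $PM$ factor omitted. For an edge into a check, this does not depend on $u$.

Likewise, the new $PM(u)$ is proportional to the total weight with the parent fixed at $u$ and that edge's $SE$ factor omitted. For an edge out of $Z_j$, or an edge $\hat U\to X$, this does not depend on $u$. The invariant is preserved.

The new $SE$ on an edge $\hat U\to X$ depends only on the family factor of $X$, so it is final after one iteration. The remaining $PM$ parameters depend only on the family factors and these $SE$ parameters. They are final after two iterations. □

**Proof of Corollary 2** Form a network $N_1$ in which each original variable $X$ is a root with prior $\beta_X$. For each family $X\mathbf U$ of $N$, add an observed binary leaf with parents $X\mathbf U$ and likelihood proportional to $\theta_{x|\mathbf u}/\beta_X(x)$. Then $N_1$ is equivalent to $N$, is $(d+1)$-bounded, and has size between $m$ and $3m$. Apply Theorems 1 and 4 to $N_1$. For an unobserved root, the marginal in Theorem 4 is its prior. □

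**Proof of Theorem 5** Here $m=6k$, and all CPT entries are at least 0.1. Choose $\eta$ as in Theorem 3 for a small $\varepsilon$. Put $P=Pr^*(\cdot\mid\mathbf s,\mathcal A)$ and $\sigma=12\varepsilon+\delta$. Equations C.2 and C.3 give

$$P(\mathbf x)\le\exp(\sigma k)\,Pr(\mathbf x),\qquad E_P[\exp(\mu)]\le\exp(\sigma k).$$

By the first bound, the KL-divergence of $P(\mathbf X)$ from $Pr(\mathbf X)$ is at most $\sigma k$. Since $Pr$ is a product over triangles, the divergences of the individual triangles sum to at most $\sigma k$. By the second bound and Jensen's inequality, $E_P[\mu]\le\sigma k$.

Markov's inequality now gives at least $9k/10$ *good* triangles. For each of them, the divergence and the probability of a mismatched clone are both at most $20\sigma$. By Pinsker's inequality, the law of $(\hat A_i,\hat B_i,Y_i)$ in a good triangle is within total variation $\sqrt{10\sigma}+20\sigma$ of the law of $(A,B,Y)$. Choose $\varepsilon$ and $\delta$ to make this at most 0.01.

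*(a)* In a good triangle, $P(\hat A_i{=}\hat B_i)\ge0.89$. Under the product of the two marginals, this event has probability at most 0.51. Pinsker's inequality gives mutual information at least $2(0.38)^2>1/4$.

*(b)* The network is bounded, and its CPT entries are bounded below. So each state of each variable has conditional probability at least some constant $\pi_0>0$, given all other variables. Evidence on at most $\delta'k$ variables thus has probability at least $\pi_0^{\delta'k}$ given $\mathbf s$. For small $\delta'\le0.4$, it qualifies as the event $\mathcal A$, and at least $k/2$ good triangles have $Y_i$ unobserved.

Define the bias of a binary variable as the probability of 0 minus the probability of 1. In a good triangle, the true bias of $Y_i$ is at least 0.62, and that of $\hat A_i$ is at most 0.02 in absolute value.

At an IBP fixed point, an unobserved leaf sends uniform messages to its parents. The messages it receives are then the parents' beliefs. So the believed bias of $Y_i$ is 0.8 times the product of the believed biases of $\hat A_i$ and $\hat B_i$. In absolute value, it is at most the believed bias of $\hat A_i$.

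The errors in the biases of $Y_i$ and $\hat A_i$ therefore sum to at least 0.6. One of these two marginals is wrong by at least 0.15 in total variation. □

## References

Bachmat, E., Goren, E. Z., 1999. On the non ordinary locus in Hilbert–Blumenthal surfaces. Mathematische Annalen 313, 475–506.

Ben-Sasson, E., Wigderson, A., 2001. Short proofs are narrow: resolution made simple. Journal of the ACM 48, 149–169.

Bollobás, B., Szemerédi, E., 2002. Girth of sparse graphs. Journal of Graph Theory 39, 194–200.

Choi, A., Darwiche, A., 2006. An edge deletion semantics for belief propagation and its practical impact on approximation quality. In: AAAI. pp. 1107–1114.

Choi, A., Darwiche, A., 2008. Approximating the partition function by deleting and then correcting for model edges. In: UAI. pp. 79–87.

Choi, A., Darwiche, A., n.d. An edge deletion semantics for belief propagation. Manuscript, University of California, Los Angeles.

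Coja-Oghlan, A., Perkins, W., 2019. Bethe states of random factor graphs. Communications in Mathematical Physics 366. arXiv:1709.03827.

Dembo, A., Montanari, A., 2010. Ising models on locally tree-like graphs. Annals of Applied Probability 20, 565–592.

Dinur, I., 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Dong, D., Jain, V., 2026. Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017.

Erdős, P., Sachs, H., 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg 12, 251–257.

Feder, T., Vardi, M. Y., 1998. The computational structure of monotone monadic SNP and constraint satisfaction. SIAM Journal on Computing 28, 57–104.

Freitag, E., 1990. Hilbert Modular Forms. Springer.

Goren, E. Z., 2001. Hasse invariants for Hilbert modular varieties. Israel Journal of Mathematics 122, 157–174.

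Goren, E. Z., 2002. Lectures on Hilbert Modular Varieties and Modular Forms. American Mathematical Society.

Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63, 512–530.

Johnson, J. K., Chernyak, V. Y., Chertkov, M., 2009. Orbit-product representation and correction of Gaussian belief propagation. In: ICML. arXiv:0904.3769.

Kopparty, S., Tamo, I., 2026. Algebraic expander codes. arXiv:2603.24788.

Kudla, S., Rapoport, M., 1999. Arithmetic Hirzebruch–Zagier cycles. Journal für die reine und angewandte Mathematik 515, 155–244.

Kun, G., 2013. Constraints, MMSNP and expander relational structures. Combinatorica 33, 335–347.

Lubotzky, A., Phillips, R., Sarnak, P., 1988. Ramanujan graphs. Combinatorica 8, 261–277.

Maeda, Y., 2026. Asymptotically good codes from Siegel modular varieties. arXiv:2611.14125.

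Manurangsi, P., Raghavendra, P., 2017. A birthday repetition theorem and complexity of approximating dense CSPs. In: ICALP.

Papadimitriou, C. H., Yannakakis, M., 1991. Optimization, approximation, and complexity classes. Journal of Computer and System Sciences 43, 425–440.

Pearl, J., 1988. Probabilistic Reasoning in Intelligent Systems. Morgan Kaufmann.

Rapoport, M., 1978. Compactifications de l'espace de modules de Hilbert–Blumenthal. Compositio Mathematica 36, 255–335.

Rapoport, M., Zink, T., 1996. Period Spaces for p-divisible Groups. Princeton University Press.

Shimizu, H., 1963. On discontinuous groups operating on the product of the upper half planes. Annals of Mathematics 77, 33–71.

Sipser, M., Spielman, D. A., 1996. Expander codes. IEEE Transactions on Information Theory 42, 1710–1722.

Stamm, H., 1997. On the reduction of the Hilbert–Blumenthal moduli scheme with $\Gamma_0(p)$-level structure. Forum Mathematicum 9, 405–455.

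Tanner, R. M., 1981. A recursive approach to low complexity codes. IEEE Transactions on Information Theory 27, 533–547.

Tian, Y., Xiao, L., 2019. Tate cycles on some quaternionic Shimura varieties mod p. Duke Mathematical Journal 168. arXiv:1410.2321.

Tsfasman, M. A., Vlăduţ, S. G., Zink, T., 1982. Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound. Mathematische Nachrichten 109, 21–28.

Vapnik, V. N., Chervonenkis, A. Y., 1971. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications 16, 264–280.
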